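# Asymptotic Analysis of the Evidence for Singular Hidden Markov Models, with an Application to Jumps in Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the large-sample behaviour of the evidence for hidden Markov models (HMMs) on general state spaces, allowing a non-identifiable parameter, a singular Fisher information and a true value on the boundary. The models are stationary and correctly specified, with a compact parameter box and a Beta-type prior. We assume uniform mixing, a local Doeblin condition, a smooth log-likelihood whose derivatives have all moments, and analytic dependence on the parameter or a weaker substitute. The log-evidence then equals the true log-likelihood, minus $\lambda\log n-(m-1)\log\log n$, plus a term that converges in law. The pair $(\lambda,m)$ is determined by the prior and the laws of a fixed number of consecutive observations. This carries Watanabe's formula from independent samples to a single trajectory of an HMM. We also obtain the limit law of the likelihood ratio, and exact conditions for consistency of Bayes factors and of AIC.

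We apply the theory to testing for jumps in a stochastic volatility model with positive persistence, bounded parameters and positive continuous prior densities. When there are no jumps, the Bayes factor has order $n^{-1/4}$, whereas BIC suggests $n^{-1}$. Under a flat prior, the posterior of the jump probability converges to the Beta$(1/2,1)$ law.

## 1 Introduction

Competing hidden Markov models are usually compared through the evidence (marginal likelihood), BIC or AIC. Yonekura et al. (2021) analysed these criteria for nested HMMs on general state spaces. Under strong mixing, they showed that the log-evidence is the maximised log-likelihood minus $\frac d2\log n$, up to a bounded term. They also proved that BIC and the evidence are strongly consistent. Fuh and Pang (2026) treat a wider class of processes and obtain error rates.

Both papers need an identifiable, interior true parameter with non-singular Fisher information. This fails whenever the larger model adds a regime, a factor or a jump component whose own parameters lose their meaning when it is absent. The example of Yonekura et al. (2021), stochastic volatility with and without jumps, is of this kind. Its state space is also non-compact.

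For independent data, such *singular* models are well understood. Watanabe (2009) used resolution of singularities to show that $\frac d2\log n$ must be replaced by $\lambda\log n-(m-1)\log\log n$. This formula underlies the singular BIC of Drton and Plummer (2017). Likelihood ratios without identifiability were studied by Dacunha-Castelle and Gassiat (1999), who also cover ARMA processes, by Liu and Shao (2003), and pathwise by Gassiat and van Handel (2013).

The corresponding results for HMMs concern finitely many states. Yamazaki and Watanabe (2005) consider independent sequences of fixed length. Gassiat and Rousseau (2014) and Chen et al. (2025) bound the evidence in order to estimate the number of states. Kasahara and Shimotsu (2018) derive likelihood ratio limits for the number of regimes. We know of no exact expansion of the evidence for one trajectory of a general singular HMM. The independent theory does not apply directly, because each log-likelihood increment depends on the whole past, and analyticity in the parameter need not survive this limit.

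We work with stationary, correctly specified models on a compact parameter box. Assumptions 1–4 below impose mixing, a local Doeblin condition, smoothness with moments, a weak form of analyticity and a Beta-type prior. Under them we prove the following.

1. The likelihood has an almost sure quadratic expansion that is uniform over the parameter space (Theorem 1).
2. Watanabe's formula holds, with a limit law for the remainder (Theorem 2). The pair $(\lambda,m)$ can be computed from blocks of fixed length. For analytic models with $K$ states, length $2K-1$ suffices (Proposition 3).
3. The likelihood ratio has a limit law and satisfies a law of the iterated logarithm (LIL). This gives necessary and sufficient conditions for weak consistency of Bayes factors and of AIC (Theorems 3 and 4).
4. The assumptions hold for stationary stochastic volatility with jumps, with positive persistence and bounded parameters, when the data have no jumps. We find the limits of the likelihood ratio, the Bayes factor and the posterior jump probability (Theorem 5).

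The use of resolution of singularities, and Lemma 2, follow Watanabe (2009). The new step is to resolve only a finite-dimensional marginal, and to show that the infinite-past likelihood is divisible by the same monomials. This requires forgetting only for correctly specified filters, and moments under each parameter's own law.

Section 2 proves the forgetting estimates, and Section 3 the expansion. Section 4 treats the evidence and the likelihood ratio, and Section 5 consistency. Section 6 contains the application. Section 7 discusses limitations.

## 2 Forgetting without Strong Mixing

Let $\mathsf X,\mathsf Y$ be Polish spaces with $\sigma$-finite measures $\mu,\nu$. The parameter set $\Theta$ is a compact box, rescaled to $[0,1]^d$. The hidden chain has kernel $Q_\theta$, transition density $q_\theta(x'|x)$ and invariant density $\eta_\theta$. The observation density is $g_\theta(y|x)$. We write $\mathbb P_\theta$ for the law of the stationary process $\{x_t,y_t\}_{t\in\mathbb Z}$, so that the likelihood is
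$$p_\theta(y_{1:n})=\int\eta_\theta(x_1)g_\theta(y_1|x_1)\prod_{t=2}^nq_\theta(x_t|x_{t-1})g_\theta(y_t|x_t)\,\mu^{\otimes n}(dx_{1:n}).$$

Constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in any parameter present. Events hold *with overwhelming probability* (w.o.p.) if their complements have negligible probability.

**Assumption 1.**

(i) The sequence $\beta_j=\sup_\theta\int\|Q_\theta^j(\cdot|x)-\eta_\theta\|_{TV}\,\eta_\theta(dx)$ is negligible.

(ii) There are $0<\sigma^-\le\sigma^+<\infty$ and sets $\mathsf C_\theta$ with $\eta_\theta(\mathsf C_\theta)\ge4/5$, such that $\sigma^-\le q_\theta\le\sigma^+$ on $\mathsf C_\theta\times\mathsf C_\theta$.

Strong mixing is the case $\mathsf C_\theta=\mathsf X$. Part (ii) also holds if $q$ is positive and continuous in $(\theta,x,x')$ and the laws $\eta_\theta$ are tight.

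**Assumption 2.** For each $n$ and almost every $y_{1:n}$, the map $\theta\mapsto p_\theta(y_{1:n})$ is positive and $C^\infty$ on $\Theta$. For each multi-index $\alpha$ and $r\ge1$,
$$\sup_\theta\big\|\partial^\alpha p_\theta(y_{1:n})/p_\theta(y_{1:n})\big\|_{L^r(\mathbb P_\theta)}\le C_{\alpha,r}\,n^{|\alpha|}.$$

The same bound follows for $\partial^\alpha\log p_\theta$ when $|\alpha|\ge1$.

**Remark 1.** Assumption 2 holds if $\eta_\theta,q_\theta,g_\theta$ are positive and smooth in $\theta$, and every derivative of their logarithms has all moments under $\mathbb P_\theta$, uniformly in $\theta$. The Leibniz rule and Hölder's inequality give the bound for the joint density $p_\theta(x_{1:n},y_{1:n})$. By Sobolev's inequality on $\Theta$, the function $\sup_\theta|\partial^\alpha p_\theta(x_{1:n},y_{1:n})|$ is then integrable. We may therefore differentiate under the integral, and the conditional Jensen inequality transfers the bound to $p_\theta(y_{1:n})$.

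**Lemma 1.** *Let Assumption 1(i) hold and fix $\epsilon>0$. Let $\psi$ depend on at most $n^{\epsilon/2}+1$ consecutive pairs $(x_t,y_t)$, with $|\psi|\le B$, and let $\psi_t$ be its shifts. Then, w.o.p. under $\mathbb P_\theta$ and uniformly in $\theta,\psi$,*
$$\Big|\sum_{t=1}^n(\psi_t-\mathbb E_\theta\psi)\Big|\le Bn^{1/2+\epsilon}.$$

*Proof.* Put $w=\lceil n^{\epsilon/2}\rceil$ and split the indices into residue classes modulo $2w$. Within a class the windows are at least $w$ steps apart, so their joint law is within $n\beta_w$ of a product law. By Hoeffding's inequality, each centred class sum is at most $B\sqrt n\log n$ in absolute value, w.o.p. Now add the $2w$ classes. ∎

Put $L_j(\theta)=\log p_\theta(y_0|y_{-j:-1})$ for $j\ge0$, and $\Delta_j=L_j-L_{j-1}$ for $j\ge1$. The next proof duplicates the hidden path, as in Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

**Proposition 1.** *Under Assumptions 1–2, the following are negligible in $j$:*

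*(i) $\mathbb E_\theta|1-e^{-\Delta_j(\theta)}|$;*

*(ii) $\|\partial^\alpha\Delta_j(\theta)\|_{L^r(\mathbb P_\theta)}$, for each $|\alpha|\ge1$ and $r\ge1$.*

*Proof.* (i) Consider the conditional law of $(y_{-j},y_0)$ given the observations between them. The quantity in (i) is the mean $L^1$ distance between this law and the product of its marginals. Relabel the intermediate observations as $y_{1:l}$, with $l=j-1$. Let $x_{1:l}$ and $x'_{1:l}$ be independent draws of the hidden path given $y_{1:l}$. By the Markov property, it suffices to bound the mean distance between the conditional laws of $(x_1,x_l)$ and $(x_1,x_l')$.

Draw independent fair signs $s_t$. Let $(U_t^+,U_t^-)$ equal $(x_t,x_t')$ if $s_t=+$, and $(x_t',x_t)$ otherwise. Given $y_{1:l}$ and all the $U_t^\pm$, the signs have probability proportional to
$$\prod_{t<l}q_\theta(U_{t+1}^{s_{t+1}}|U_t^{s_t})\,q_\theta(U_{t+1}^{-s_{t+1}}|U_t^{-s_t}),$$
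because the factors from $\eta_\theta$ and $g_\theta$ are symmetric. The $t$-th factor depends only on $s_ts_{t+1}$. Hence $s_1$ and the products $s_ts_{t+1}$ are conditionally independent.

Let $N$ count the times $t$ at which all four points $U_t^\pm,U_{t+1}^\pm$ lie in $\mathsf C_\theta$. At such a time, the conditional mean of $s_ts_{t+1}$ has absolute value at most $\rho=1-(\sigma^-/\sigma^+)^2$. So the conditional laws of $(s_1,s_l)$ and $(s_1,-s_l)$ are within $2\rho^N$ in $L^1$, and the required distance is at most $2\mathbb E\rho^N$.

Unconditionally, each of $x,x'$ is a copy of the stationary chain. By Lemma 1, each spends at most $l/5+l^{3/4}$ steps outside $\mathsf C_\theta$, w.o.p. Each such step removes at most two times from the count $N$. Thus $N\ge l/10$ w.o.p., which proves (i).

(ii) Call a sequence $\Phi_j(\theta,y_{-j:0})$ *tame* if every $L^r(\mathbb P_\theta)$ norm of it, and of each of its $\theta$-derivatives, is polynomially bounded in $j$, uniformly in $\theta$. Suppose that $\Phi_j$ is tame and $e_j=\sup_\theta\mathbb E_\theta|\Phi_j|$ is negligible. By Cauchy–Schwarz, all $L^r$ norms of $\Phi_j$ are negligible.

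Put $H=p_\theta(y_{-j:0})\Phi_j$. Taylor's formula in $\theta_i$, with a step of length $t\le1/2$ inside $\Theta$, gives
$$\|\partial_iH\|_{L^1}\le2e_j/t+Cj^Ct.$$
Optimising over $t$ shows that the left side is negligible. Since $p_\theta\,\partial_i\Phi_j=\partial_iH-H\,\partial_i\log p_\theta$, the sequence $\mathbb E_\theta|\partial_i\Phi_j|$ is negligible too. By induction, every derivative of $\Phi_j$ is negligible in every $L^r$.

Apply this first to $\Phi_j=\tanh\Delta_j$. It is tame by Assumption 2, and $|\Phi_j|\le2|1-e^{-\Delta_j}|$. The identity $\partial_i\Delta_j=\partial_i\Phi_j+\Phi_j^2\,\partial_i\Delta_j$ then shows that $\mathbb E_\theta|\partial_i\Delta_j|$ is negligible. A second application, to the tame sequence $\partial_i\Delta_j$, proves (ii). ∎

## 3 Asymptotics without Identifiability

The data have law $\mathbb P$ and densities $p_*$. They come from an HMM satisfying Assumptions 1–2, which for the moment need not belong to the model. Define
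$$Z_n(\theta)=\frac{p_\theta(y_{1:n})}{p_*(y_{1:n})},\qquad D_w(\theta)=\int|p_\theta(y_{1:w})-p_*(y_{1:w})|\,d\nu^{\otimes w}.$$
The distance $D_w$ is Lipschitz in $\theta$ and non-decreasing in $w$.

**Proposition 2.** *Under Assumptions 1–2, the following hold w.p. 1.*

*(i) $\sup_\theta|\nabla Z_n(\theta)|=O(n^{d+3})$.*

*(ii) For every $w$ and $\epsilon,A>0$, $\ \sup\{Z_n(\theta):D_w(\theta)\ge n^{-1/2+\epsilon}\}=O(n^{-A})$.*

*Proof.* Sobolev's inequality gives
$$\mathbb E\sup_\theta|\nabla Z_n|\le C\sum_{|\alpha|\le d+1}\int_\Theta\|\partial^\alpha p_\theta\|_{L^1}\,d\theta\le Cn^{d+1}.$$
Markov's inequality and Borel–Cantelli yield (i).

Suppose that $D_w(\theta)\ge\frac12n^{-1/2+\epsilon}$. Some event for $y_{1:w}$ has probabilities under $\mathbb P_\theta$ and $\mathbb P$ that differ by $D_w(\theta)/2$. By Lemma 1, its empirical frequency gives a test between these laws with negligible errors. Hence
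$$\mathbb P[Z_n(\theta)>n^{-A}]\le n^A\int\min(p_\theta,p_*)\,d\nu^{\otimes n}$$
is negligible. A union bound over a grid of mesh $n^{-A-d-3}$, together with (i), gives (ii). ∎

### 3.1 Reduction to Blocks of Fixed Length

Below, *analytic* means real-analytic on some neighbourhood of $\Theta$.

**Assumption 3.**

(i) $\mathbb P$ is the law of the observations under $\mathbb P_{\theta_*}$, for some $\theta_*\in\Theta$.

(ii) There are an analytic vector-valued map $F\not\equiv0$ and an integer $w_0$ such that $D_w\asymp|F|$ on $\Theta$ for each $w\ge w_0$. The constants may depend on $w$ in any way.

The set of true parameters is $\Theta_*=\{F=0\}$. It may have any singularities and may meet the boundary of $\Theta$.

**Proposition 3.** *Let Assumptions 2 and 3(i) hold, and let the model contain more than one law for the observations.*

*(i) If $\theta\mapsto\mathbb P_\theta(y_{1:w}\in B)$ is analytic for all $w$ and $B$, then Assumption 3(ii) holds.*

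*(ii) Suppose in addition that $\mathsf X$ has $K$ points, and that $\eta_\theta$, $Q_\theta$ and all $\int_Bg_\theta(y|x)\nu(dy)$ are analytic. Then one can take $w_0=2K-1$.*

Part (ii) sharpens the classical fact that blocks of length $2K-1$ decide *equality* of two such laws (Paz, 1971).

*Proof.* (i) The ring of functions analytic near a compact box is Noetherian (Frisch, 1967). So the ideal generated by all the functions $e_B(\theta)=\mathbb P_\theta(y_{1:w}\in B)-\mathbb P(y_{1:w}\in B)$ is generated by finitely many of them. Collect these in $F$, and let $w_0$ be the longest block involved. Then $|F|\le CD_{w_0}$, and $|e_B|\le C_B|F|$ for every $B$.

By Nikodym's theorem, a family of finite signed measures that is bounded on each event is bounded in total variation. Applying it to $(\mathbb P_\theta-\mathbb P)/|F(\theta)|$ on blocks of length $w$ gives $D_w\le C_w|F|$.

(ii) The same argument, restricted to blocks of length $w$, gives analytic maps $F_w$ with $D_w\asymp|F_w|$. Suppose that $|F_w|\le C|F_{2K-1}|$ fails for every $C$. The curve selection lemma gives an analytic arc $\theta(t)$ in $\Theta$ along which $F_w$ vanishes at $t=0$ to lower order than $F_{2K-1}$. Let $o\le\infty$ be the order of the latter.

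Along the arc, $e_{B_1\times\dots\times B_j}=vT_{B_1}\cdots T_{B_j}\mathbf 1$. Here $v=(\eta_\theta,-\eta_{\theta_*})$, and $T_B$ is block diagonal, with blocks $\mathrm{diag}(\int_Bg_\theta\,d\nu)\,Q_\theta$ and its analogue at $\theta_*$. The entries lie in the ring $\mathcal R$ of convergent power series in $t$, which is a local principal ideal domain.

The rows $vT_{B_1}\cdots T_{B_j}$ therefore span a free $\mathcal R$-module $\mathcal L$ of rank at most $2K$. In the vector space $\mathcal L/t\mathcal L$, the span of the rows with at most $j$ matrix factors starts at dimension one and grows strictly until it is the whole space. By Nakayama's lemma, the rows with $j\le2K-1$ generate $\mathcal L$.

Thus $e_B$ vanishes to order at least $o$ for every rectangle $B$. The $t$-derivatives of $B\mapsto e_B$ are finite signed measures by Assumption 2, so the same holds for all $B$. This contradicts the choice of the arc. ∎

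### 3.2 Scores along the Set of True Parameters

A *chart* is a $C^\infty$ map $\chi:[0,1]^{d'}\to\Theta$ such that
$$|F(\chi(u))|\asymp u^k:=\prod_iu_i^{k_i}$$
for a non-zero vector $k$ of non-negative integers. Put $\mathsf N=\{u:u^k=0\}$, a union of faces, and $|k|=\sum k_i$. Let $\bar u\in\mathsf N$ be obtained from $u$ by setting to zero the smallest coordinate with $k_i>0$ (the first one, in case of ties). Then
$$|u-\bar u|\le(u^k)^{1/|k|}.\tag{1}$$

Suppose that a smooth $f$ vanishes to order $k_i$ on $\{u_i=0\}$ for each $i$. Taylor's formula in each variable gives
$$f(u)=u^k\,\mathsf Rf(u),\qquad\mathsf Rf(u)=\int(\partial^kf)(t_1u_1,\dots,t_{d'}u_{d'})\,\omega(dt).\tag{2}$$
The measure $\omega$ on $[0,1]^{d'}$ is a product. Its $i$-th factor is $(1-t_i)^{k_i-1}dt_i/(k_i-1)!$ if $k_i>0$, and a unit mass at $1$ otherwise.

For almost every $y_{1:w}$, the function $p_{\chi(u)}(y_{1:w})-p_*(y_{1:w})$ vanishes in this way. Indeed, its $L^1$ norm is at most $C_wu^k$. Fatou's lemma then shows, successively, that its $u_i$-derivatives of orders $0,\dots,k_i-1$ vanish almost everywhere at each point of $\{u_i=0\}$. By continuity in $u$, one null set serves for all points.

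The logarithm of $p_{\chi(u)}/p_*$ vanishes to the same orders. We can therefore write
$$f_j(u):=L_j(\chi(u))-L_j(\theta_*)=u^ka_j(u),\qquad a_j=\mathsf Rf_j.$$

**Proposition 4.** *Let Assumptions 1–3 hold and fix a chart. For $u\in\mathsf N$, the variables $a_j(u)$ converge to a limit $S(u)$, with negligible error in every $L^r(\mathbb P)$. Its shifts $S_t(u)$ are stationary martingale differences. Put*
$$M_n(u)=\sum_{t=1}^nS_t(u),\qquad J(u)=\mathbb E\,S(u)^2.$$

*(i) $J$ is Lipschitz on $\mathsf N$. W.p. 1, the supremum norm and the Lipschitz constant of $M_n$ are $O(\sqrt{n\log\log n})$.*

*(ii) $M_n/\sqrt n\Rightarrow\xi$ in $C(\mathsf N)$, where $\xi$ is centred Gaussian with covariance $\mathbb E[S(u)S(u')]$. The convergence is joint over finitely many charts and models.*

*Proof.* If $u\in\mathsf N$, every point in the integral (2) lies in $\mathsf N$, so the observations have law $\mathbb P$ there. By Proposition 1(ii), every derivative of $a_j-a_{j-1}$ is negligible in $L^r(\mathbb P)$, uniformly on $\mathsf N$.

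Let $\mathcal H$ be the direct sum, over the faces of $\mathsf N$, of Hilbert Sobolev spaces that embed in $C^1$. Then $a_j\to S$ in $L^2(\mathbb P;\mathcal H)$. The norm of $\mathcal H$ controls the Lipschitz constant on $\mathsf N$, because points on two faces can be joined through their intersection by a path of comparable length.

Let $b_j$ and $c_j$ be $\mathsf R(p_{\chi(\cdot)}-p_*)$ for the blocks $y_{-j:0}$ and $y_{-j:-1}$ respectively. The identity $\int b_j\,\nu(dy_0)=c_j$ holds off $\mathsf N$, and on $\mathsf N$ by continuity in $L^1$. On $\mathsf N$ we have
$$a_j=b_j/p_*(y_{-j:0})-c_j/p_*(y_{-j:-1}).$$
Hence $\mathbb E[a_j|y_{-j:-1}]=0$, and in the limit $\mathbb E[S|y_{-\infty:-1}]=0$.

The data are ergodic by Assumption 1(i). Sums of stationary ergodic square-integrable martingale differences in a separable Hilbert space have norm $O(\sqrt{n\log\log n})$ w.p. 1 (Cuny, 2015). This gives (i). For (ii), the martingale central limit theorem (Hall and Heyde, 1980) gives the finite-dimensional limits. Tightness follows from $\mathbb E\|M_n\|_{\mathcal H}^2=n\,\mathbb E\|S\|_{\mathcal H}^2$. ∎

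### 3.3 The Expansion

**Theorem 1.** *Let Assumptions 1–3 hold and fix a chart. Then $J>0$ on $\mathsf N$. There is $c>0$ such that for every $A$, w.p. 1 and uniformly in $u\in[0,1]^{d'}$,*
$$Z_n(\chi(u))=\big(1+O(n^{-c})\big)\exp\Big\{u^kM_n(\bar u)-\tfrac12nu^{2k}J(\bar u)\Big\}+O(n^{-A}).\tag{3}$$

*Proof.* Put $\delta=1/(3|k|)$, $\epsilon=\delta/6$, $w=\lfloor n^{\epsilon/2}\rfloor$ and
$$U_n=\{u:u^k\le2n^{-1/2+\epsilon}\}.$$
For large $n$, both $u^k$ and $|u-\bar u|$ are at most $n^{-\delta}$ on $U_n$. Decreasing a coordinate keeps a point in $U_n$. In Steps 1–4 we fix $u\in U_n$ and $\theta=\chi(u)$, and all bounds are uniform in $u$.

**1. Comparison of laws on a window.** Let $I$ be $\{-w,\dots,0\}$ or $\{-w,\dots,-1\}$. Let $\mathcal G$ be the event that
$$\tfrac12\le p_{\chi(v)}(y_I)/p_*(y_I)\le2\qquad\text{for both }I\text{ and all }v\in U_n.$$
For $r>d$, put $H=\sup_{\theta'}|\nabla p_{\theta'}(y_I)^{1/r}|$. Assumption 2 and Sobolev's inequality give $\int H^r\le C_rw^{2r}$. Since $p_{\chi(\bar v)}=p_*$,
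$$|p_{\chi(v)}^{1/r}-p_*^{1/r}|\le Cn^{-\delta}H\qquad(v\in U_n).$$
Where the ratio leaves $[\frac12,2]$ for some $v$, this forces $p_*^{1/r}\le C_rn^{-\delta}H$, and hence $\sup_{v\in U_n}p_{\chi(v)}\le C_rn^{-\delta r}H^r$. The integral of the last bound is $O(n^{-(\delta-\epsilon)r})$. As $r$ is arbitrary, $\mathcal G$ holds w.o.p. under both $\mathbb P$ and $\mathbb P_\theta$.

On $\mathcal G$, we may replace $\mathbb P$ by any $\mathbb P_{\chi(v)}$, $v\in U_n$, at the cost of a factor $2$. By (2) and Proposition 1(ii), the variables $a_j(v)1_{\mathcal G}$ and $\nabla a_j(v)1_{\mathcal G}$ are therefore bounded in each $L^r(\mathbb P)$, uniformly in $j\le w$ and $v\in U_n$. Integrating the gradient from $\bar u$ to $u$ gives
$$R:=a_w(u)1_{\mathcal G}-a_w(\bar u),\qquad\|R\|_{L^r(\mathbb P)}\le C_rn^{-\delta}.\tag{4}$$

**2. The mean of an increment.** Write $f=f_w(u)$. We have $\mathbb Ee^f=1$, and
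$$\mathbb E[e^f1_{\mathcal G^c}]\le\mathbb P\big[p_*(y_{-w:-1})>2p_\theta(y_{-w:-1})\big]+2\mathbb P_\theta(\mathcal G^c)$$
is negligible. So $\mathbb E[(e^f-1)1_{\mathcal G}]$ is negligible. On $\mathcal G$ we have $|f|\le\log4$, whence $f=e^f-1-f^2/2+O(|f|^3)$. By (4) and Proposition 4,
$$n\,\mathbb E[f1_{\mathcal G}]=-\tfrac12nu^{2k}J(\bar u)+O(n^{2\epsilon-\delta}).\tag{5}$$

**3. The truncated likelihood.** Define the probability density
$$\tilde p_\theta(y_{1:n})=\prod_{t=1}^np_\theta(y_t|y_{\max(1,t-w):t-1}).$$
W.o.p., all $n$ shifts of $\mathcal G$ occur. Replacing the first $w$ terms of $\log(\tilde p_\theta/\tilde p_*)$ by shifts of $f$ costs $O(wu^kn^\epsilon)$ w.o.p., by the moment bounds in Step 1. Since $\mathbb Ea_w(\bar u)=0$, the resulting sum is
$$n\,\mathbb E[f1_{\mathcal G}]+u^k\sum_{t=1}^n(a_w(\bar u))_t+u^k\sum_{t=1}^n(R_t-\mathbb ER).$$

The first sum differs from $M_n(\bar u)$ by a variable with negligible $L^1$ norm. By (4), truncating $R$ at $n^{\epsilon-\delta}$ leaves all its $n$ shifts unchanged w.o.p., and changes its mean negligibly. Lemma 1 then bounds the last term by $O(n^{3\epsilon-\delta})$. With (5) we obtain, w.o.p.,
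$$\log(\tilde p_\theta/\tilde p_*)=u^kM_n(\bar u)-\tfrac12nu^{2k}J(\bar u)+O(n^{-\delta/2}).$$

**4. Removing the truncation.** The variable $\log(p_\theta/\tilde p_\theta)$ is a sum of at most $n^2$ shifts of variables $\Delta_j$ with $j>w$. By Proposition 1(i), for every $A$ its absolute value is at most $n^{-A}$ w.o.p. under $\mathbb P_\theta$. Hence
$$\|p_\theta-\tilde p_\theta\|_{L^1}=2\,\mathbb E_\theta(1-\tilde p_\theta/p_\theta)_+$$
is negligible. Under $\mathbb P$, it follows that $|p_\theta-\tilde p_\theta|/p_*\le n^{-A}$ and $\tilde p_*/p_*=1+O(n^{-1})$ w.o.p. Thus (3) holds w.o.p. at each $u\in U_n$, with $c=\delta/2$.

**5. Positivity of $J$.** Suppose that $J(u_0)=0$. Fix $r>0$ and choose $u_n\to u_0$ with $\sqrt n\,u_n^k=r$. Then $\mathbb EM_n(\bar u_n)^2/n=J(\bar u_n)\to0$. By Step 4, $Z_n(\chi(u_n))\to1$ in probability. So the total variation distance between the two laws of $y_{1:n}$ tends to zero.

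By Assumption 3, however, some event for $y_{1:w_0}$ has probabilities that differ by at least $cr/\sqrt n$. Its empirical frequency has variance at most $C/n$ under both laws, by Assumption 1(i). For large $r$, Chebyshev's inequality gives a test with both errors below $1/4$. This is a contradiction.

**6. Uniformity.** By Step 4 and Borel–Cantelli, (3) holds w.p. 1 uniformly over the points of $U_n$ on a grid of mesh $n^{-A-d-3}$. If $u^k\le n^{-1/2+\epsilon}$, the nearest grid point $v$ lies in $U_n$, and $|\bar u-\bar v|\le3n^{-\delta}$. Passing from $v$ to $u$ changes $Z_n$ by $O(n^{-A})$, by Proposition 2(i). It changes the exponent by $O(n^{-\delta/2})$, by Proposition 4(i).

If $u^k>n^{-1/2+\epsilon}$, the left side of (3) is $O(n^{-A})$ by Proposition 2(ii). The exponent is then eventually below $-cn^{2\epsilon}$, by Step 5 and Proposition 4(i). ∎

## 4 Model Selection Criteria for Singular HMMs

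### 4.1 The Evidence

**Assumption 4.** The prior $\Pi$ has density $\pi(\theta)=\pi_0(\theta)\prod_i\theta_i^{\gamma_i-1}(1-\theta_i)^{\gamma_i'-1}$, where $\gamma_i,\gamma_i'>0$ and $\pi_0$ is positive and continuous.

The evidence is $\mathcal E_n=\int p_\theta(y_{1:n})\,\Pi(d\theta)$.

We use Hironaka's theorem in the following form (Atiyah, 1970; Watanabe, 2009). Given a non-zero analytic function on a connected open set, there is a proper analytic map from a manifold onto that set which is an isomorphism off the zeros of the function. In suitable coordinates about each point, both the function and the Jacobian are monomials times non-vanishing functions.

Apply this to $|F|^2\prod_i\theta_i(1-\theta_i)$. Each factor then has the same monomial form. Cover the preimage of $\Theta$ by finitely many coordinate cubes, and take a partition of unity that is positive at their centres. Split the cubes into orthants, and keep those that map into $\Theta$. We obtain analytic maps $\chi_a:[0,1]^d\to\Theta$ whose images cover $\Theta$, with $|F\circ\chi_a|\asymp u^{k_a}$ and
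$$\int\psi\,d\Pi=\sum_a\int_{[0,1]^d}\psi(\chi_a(u))\,b_a(u)\,u^{h_a}\,du\qquad(\psi\ge0).\tag{6}$$
Here $b_a\ge0$ is continuous, $b_a(0)>0$ and $h_{a,i}>-1$.

If $k_a=0$, then $Z_n\circ\chi_a$ is uniformly $O(n^{-A})$ by Proposition 2, so we discard this map. The remaining maps are charts. For each of them put
$$\lambda_a=\min_{i:\,k_{a,i}>0}\frac{h_{a,i}+1}{2k_{a,i}},$$
and let $m_a$ be the number of minimisers. Define $\lambda=\min_a\lambda_a$ and $m=\max\{m_a:\lambda_a=\lambda\}$.

**Lemma 2.** *For each of these charts there is a finite non-zero measure $\rho_a$ on $\mathsf N_a$ with the following property. If $f(r,u)$ is measurable, bounded by $Ce^{-r}$, and continuous in $u$ at points of $\mathsf N_a$, then*
$$\frac{n^{\lambda_a}}{(\log n)^{m_a-1}}\int f(\sqrt n\,u^{k_a},u)\,b_a(u)u^{h_a}\,du\longrightarrow\int\!\!\int_0^\infty r^{2\lambda_a-1}f(r,u)\,dr\,\rho_a(du).$$

*Proof.* Drop the index $a$. Let $I$ be the set of minimisers and $v$ the vector of the other coordinates. For $i\in I$ put $z_i=u_i^{k_i}$, so that $u_i^{h_i}du_i=k_i^{-1}z_i^{2\lambda-1}dz_i$. The product $z$ of $m$ independent uniform variables $z_i$ has density $(\log1/z)^{m-1}/(m-1)!$. Substituting $r=\sqrt n\,zv^k$, the integral becomes
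$$\frac{n^{-\lambda}}{(m-1)!\prod_Ik_i}\int v^{h-2\lambda k}\int_0^{\sqrt nv^k}r^{2\lambda-1}\Big(\log\frac{\sqrt nv^k}{r}\Big)^{m-1}E[fb\,|\,z]\,dr\,dv.$$
Given $z$, the vector $(\log z_i/\log z)_{i\in I}$ is uniform on the simplex. So each $z_i$ tends to zero in probability as $z\to0$. Also $h_i-2\lambda k_i>-1$ for $i\notin I$. Dominated convergence gives the claim, with $\rho$ a positive multiple of $b(0,v)v^{h-2\lambda k}dv$ on $\{u_I=0\}$. ∎

Taking $f=1_{\{r\le1\}}$ shows that, for every $w\ge w_0$,
$$\Pi(D_w\le t)\asymp t^{2\lambda}(\log1/t)^{m-1}\qquad\text{as }t\downarrow0.\tag{7}$$
So $(\lambda,m)$ does not depend on the charts. It is determined by the prior and the laws of $w_0$ consecutive observations.

**Theorem 2.** *Under Assumptions 1–4, with $(\lambda,m)$ given by (7),*
$$\frac{n^\lambda}{(\log n)^{m-1}}\,\frac{\mathcal E_n}{p_*(y_{1:n})}\Rightarrow W:=\sum_a\int\!\!\int_0^\infty r^{2\lambda-1}e^{r\xi_a(u)-r^2J_a(u)/2}\,dr\,\rho_a(du).$$
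*The sum is over the charts with $(\lambda_a,m_a)=(\lambda,m)$, and $0<W<\infty$ w.p. 1. Moreover, w.p. 1,*
$$\log\mathcal E_n=\log p_*(y_{1:n})-\lambda\log n+O(\log\log n).$$

*Proof.* Insert (3), with $A>\lambda$, into (6). Up to the errors in (3), chart $a$ contributes $n^{-\lambda_a}(\log n)^{m_a-1}\Psi_{a,n}(M_n/\sqrt n)$. Here $\Psi_{a,n}(\zeta)$ is the left side of Lemma 2 for
$$f(r,u)=\exp\{r\zeta(\bar u)-r^2J(\bar u)/2\}.$$
This $f$ is admissible, by (1) and $\min J>0$. So $\Psi_{a,n}$ converges pointwise on $C(\mathsf N_a)$. Lemma 2, applied to $e^{-r}$, also shows that the $\Psi_{a,n}$ are uniformly Lipschitz on bounded sets. Proposition 4(ii) and the extended continuous mapping theorem give the limit.

For the last claim put $T_n=\sup_u|M_n(u)|/\sqrt{nJ(u)}$. With $\zeta=M_n/\sqrt n$,
$$e^{-T_n^2-r^2J(\bar u)}\le f(r,u)\le e^{T_n^2-r^2J(\bar u)/4}.$$
Now use Lemma 2 and $T_n^2=O(\log\log n)$. ∎

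### 4.2 The Maximised Likelihood

Put $\Lambda_n=\sup_\theta\log Z_n(\theta)$. Let $\mathcal T$ be the set of normalised scores $S(u)/\sqrt{J(u)}$, over all charts in (6) and all $u\in\mathsf N_a$. It is a compact subset of the unit sphere of $L^2(\mathbb P)$. We write $G(s)$ for the corresponding Gaussian variable $\xi_a(u)/\sqrt{J_a(u)}$.

**Theorem 3.** *Under Assumptions 1–3,*
$$2\Lambda_n\Rightarrow\sup_{s\in\mathcal T}G(s)_+^2,\qquad\limsup_n\frac{\Lambda_n}{\log\log n}=1\quad\text{w.p. 1}.$$

*Proof.* In each chart, the exponent in (3) is at most $\max_{\mathsf N}(M_n)_+^2/(2nJ)$. Let $u_0$ attain this maximum. The segment from $u_0$ to $(1,\dots,1)$ contains a point $u$ with $u^k=M_n(u_0)_+/(nJ(u_0))$, and $|u-u_0|\le C(u^k)^{1/|k|}$. By (1) and Proposition 4(i), the exponent at $u$ is within $o(1)$ of the maximum. Since $\sup Z_n\ge1$, we obtain, w.p. 1,
$$\Lambda_n=\max_a\max_{u\in\mathsf N_a}\frac{M_n(u)_+^2}{2nJ(u)}+o(1).$$
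Proposition 4(ii) gives the limit law.

For fixed $u$, the LIL of Stout (1970) gives $\limsup M_n(u)/\sqrt{2nJ(u)\log\log n}=1$. Apply it on a countable dense set. The normalised functions are equicontinuous by Proposition 4(i), so their maximum also has upper limit $1$. ∎

Together, Theorems 2 and 3 give the singular replacement for the BIC approximation:
$$\log\mathcal E_n=\sup_\theta\log p_\theta(y_{1:n})-\lambda\log n+(m-1)\log\log n+O_{\mathbb P}(1).$$
If $\theta_*$ is interior and $F=\theta-\theta_*$, then (7) gives the regular values $\lambda=d/2$ and $m=1$.

## 5 Consistency of the Evidence, BIC and AIC

Consider nested models $\mathcal M_1\subset\dots\subset\mathcal M_L$ of dimensions $d_1<\dots<d_L$. Let $l^*$ index the smallest one that contains $\mathbb P$. BIC and AIC add $d_l\log n$ and $2d_l$, respectively, to minus twice the maximised log-likelihood. A criterion is *strongly consistent* if it selects $l^*$ for all large $n$, w.p. 1. It is *weakly consistent* if it selects $l^*$ with probability tending to one. Subscripts now refer to models.

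**Theorem 4.** *Let all the models satisfy Assumptions 1, 2 and 4, and let those with $l\ge l^*$ satisfy Assumption 3.*

*(i) For $l>l^*$, the Bayes factor of $\mathcal M_l$ against $\mathcal M_{l^*}$ tends to zero in probability if and only if either $\lambda_l>\lambda_{l^*}$, or $\lambda_l=\lambda_{l^*}$ and $m_l<m_{l^*}$.*

*(ii) If $\lambda_l>\lambda_{l^*}$ for all $l>l^*$, the evidence is strongly consistent. If $\lambda_l<\lambda_{l^*}$ for some $l>l^*$, then w.p. 1 it selects $l^*$ only finitely often.*

*(iii) BIC is strongly consistent.*

*(iv) AIC is weakly consistent if and only if $\mathcal T_l\subseteq\mathcal T_{l^*}$ for all $l>l^*$.*

*Proof.* For $l<l^*$, the open sets $\{D_w>0\}$ increase with $w$ and cover the parameter box. So some $D_w$ is bounded away from zero. By Proposition 2, $\sup Z_n=O(n^{-A})$ for every $A$. All three criteria therefore eventually reject these models.

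Parts (i) and (ii) now follow from Theorem 2, and part (iii) from Theorem 3.

For (iv), twice the difference of the maximised log-likelihoods converges in law to
$$\sup_{\mathcal T_l}G_+^2-\sup_{\mathcal T_{l^*}}G_+^2.$$
If $\mathcal T_l\subseteq\mathcal T_{l^*}$, this is at most zero, so AIC rejects $\mathcal M_l$ with probability tending to one. Otherwise take $s\in\mathcal T_l\setminus\mathcal T_{l^*}$. The function $t\langle s,\cdot\rangle$ lies in the Cameron–Martin space of $G$, and hence in the support of its law. At this function the limit equals
$$t^2\Big(1-\max_{s'\in\mathcal T_{l^*}}\langle s,s'\rangle_+^2\Big).$$
The maximum is below one by compactness, so this exceeds $2(d_l-d_{l^*})$ for large $t$. Thus AIC prefers $\mathcal M_l$ with probability bounded away from zero for large $n$. ∎

**Remark 2.** The evidence can fail while BIC succeeds, even with one hidden state. Take independent Gaussian vectors with identity covariance and mean $(1-\theta_3)\theta$, where $\theta\in[-1,1]^2\times[0,1]$. Use flat priors and true mean zero. By (7), the submodel $\theta_3=0$ has $\lambda=1$. The full model has $\lambda\le1/2$, because the whole face $\theta_3=1$ is true.

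## 6 Stochastic Volatility with Jumps

We take the stationary versions of the models compared by Yonekura et al. (2021); see also Pitt et al. (2014). In $\mathcal{SVJ}$,
$$x_t=\phi x_{t-1}+\sigma_XW_t,\qquad g_\theta(y|x)=(1-p)\,\mathcal N(y;e^x)+p\,\mathcal N(y;e^x+\tau).$$
The $W_t$ are independent standard Gaussians, and $\mathcal N(\cdot;v)$ is the centred Gaussian density with variance $v$. The jump probability is $p\in[0,1]$, and the jump variance is $\tau=\sigma_J^2\in[0,\bar\tau]$. The pair $\vartheta=(\phi,\sigma_X)$ ranges over a compact box in $(0,1)\times(0,\infty)$.

The model $\mathcal{SV}$ has no jumps. Throughout this section the data come from $\mathcal{SV}$, with $\vartheta_*$ in the interior of the box.

At $\tau=0$ the density is not analytic in $\tau$, because the lognormal moments $\mathbb Ee^{-jx_t}$ grow too fast. At $p=0$ the complete-data score has infinite variance, so Remark 1 does not apply. We check the assumptions directly.

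**Proposition 5.** *$\mathcal{SVJ}$, with parameter $(\vartheta,\tau,p)$, satisfies Assumptions 1–3 with $F=(\vartheta-\vartheta_*,\,p\tau)$. Consequently, $\mathcal{SV}$ satisfies them with $F=\vartheta-\vartheta_*$.*

*Proof.* The autoregression mixes geometrically, uniformly in $\vartheta$. So Assumption 1 holds, with $\mathsf C_\theta$ a large interval.

*Assumption 2.* The function $\Gamma_y(x)=e^{x/2}g_\theta(y|x)$ is non-decreasing in $x$. For $x\ge0$ it is at least $c\exp(-y^2e^{-x}/2)$. Also $|\partial_v^i\mathcal N(y;v)|\le C_iv^{-i-1/2}e^{-y^2/(4v)}$. Put $b=\log(2+2\bar\tau)$. Every derivative in $(\tau,p)$ of order at most $j$, including order zero, then satisfies
$$|\partial g_\theta(y|x)|\le C(1+e^{-jx})\,e^{-x/2}\,\Gamma_y(x_++b).$$

Derivatives in $\vartheta$ multiply the Gaussian factors of the path density by polynomials. Any polynomial in $x$ is bounded by $C(1+e^{-x})(1+e^x)$.

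Let $\mathbb E'$ refer to the law of $x_{1:n}$ tilted by $\prod_te^{-x_t/2}$, with normalising constant $c_n$. This law is Gaussian. Its means are bounded uniformly in $n$, and its covariances are non-negative because $\phi>0$. By the Leibniz rule, $|\partial^\alpha p_\theta(y_{1:n})|$ is bounded by a sum of at most $Cn^{|\alpha|}$ terms
$$Cc_n\,\mathbb E'\Big[\prod_{t\in T}(1+e^{-jx_t})(1+e^{x_t})\Gamma_{y_t}((x_t)_++b)\prod_{t\notin T}\Gamma_{y_t}(x_t)\Big],\tag{8}$$
where $j=|\alpha|+1$ and $|T|\le2|\alpha|$.

A Gaussian vector with non-negative covariances is associated: any two non-decreasing functions of it have non-negative covariance (Pitt, 1982). We use this twice. First, the factor $\prod_T(1+e^{-jx_t})$ is non-increasing and the rest is non-decreasing, so this factor can be replaced by its bounded mean. Second,
$$\Gamma_{y_t}((x_t)_++b)\le\Gamma_{y_t}(x_t+b)+\Gamma_{y_t}(b)\le\Gamma_{y_t}(x_t+b)+C\,\mathbb E'\Gamma_{y_t}(x_t+b),$$
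since the tilted probability of $x_t\ge0$ is bounded below. Expand the product over $T$, and use association to move these means back inside the expectation. Then (8) is at most
$$Cc_n\,\mathbb E'\Big[\prod_{t\in T}(1+e^{x_t})\Gamma_{y_t}(x_t+b)\prod_{t\notin T}\Gamma_{y_t}(x_t)\Big].$$

Undo the tilt, and substitute $x_t\mapsto x_t-b$ for $t\in T$. Let $T'$ be the set of indices within distance one of $T$. The substitution multiplies the path density by at most $C\exp(C\sum_{T'}|x_t|)$. So (8) is at most
$$C\,p_\theta(y_{1:n})\,\mathbb E_\theta\Big[\exp\Big(C\sum_{t\in T'}|x_t|\Big)\Big|\,y_{1:n}\Big].$$
The conditional Jensen inequality gives the required moments. Differentiation under the integral is justified as in Remark 1.

*Assumption 3.* We have $p_\theta=p_*$ whenever $F(\theta)=0$. For each block length, Taylor's formula gives
$$p_\theta-p_*=F(\theta)^\top B_\theta,\tag{9}$$
where the components of $B_\theta$ are averages of $\nabla_\vartheta p_{\theta'}$ and $\partial_p\partial_\tau p_{\theta'}$ over parameters $\theta'$. Hence $D_w\le C_w|F|$.

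For the converse, put $v=\sigma_X^2/(1-\phi^2)$. Then
$$\mathbb E_\theta y_1^2=e^{v/2}+p\tau,\qquad\kappa_j:=\mathrm{Cov}_\theta(y_1^2,y_{1+j}^2)=e^v(e^{v\phi^j}-1)\quad(j\ge1).$$
As $j\to\infty$, we have $\log\kappa_j=j\log\phi+v+\log v+o(1)$, and the gradient of the remainder also tends to zero. So $\vartheta\mapsto(\kappa_j)_{j\ge1}$ is injective, and so is its differential. By compactness, finitely many $\kappa_j$ satisfy $\max_j|\kappa_j(\vartheta)-\kappa_j(\vartheta_*)|\ge c|\vartheta-\vartheta_*|$.

Thus some vector $\psi$ of polynomials in $y_{1:w_0}$ has $|\mathbb E_\theta\psi-\mathbb E\psi|\ge c|F|$. By (9), Assumption 2 and Cauchy–Schwarz, truncating $\psi$ at a high enough level changes the left side by at most $c|F|/2$. Hence $D_{w_0}\ge c'|F|$. ∎

**Theorem 5.** *Give $\mathcal{SVJ}$ and $\mathcal{SV}$ positive continuous prior densities $\pi(\vartheta,\sigma_J,p)$ and $\pi^0(\vartheta)$. There are a constant $I_0>0$ and a continuous centred Gaussian process $G$ on $[0,\bar\tau]$, with unit variances, such that the following hold.*

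*(i) Twice the log-likelihood ratio of $\mathcal{SVJ}$ to $\mathcal{SV}$ converges in law to $\sup_\tau G(\tau)_+^2$. BIC is strongly consistent, and AIC is not weakly consistent.*

*(ii) The Bayes factor of $\mathcal{SVJ}$ against $\mathcal{SV}$ satisfies*
$$n^{1/4}\,\mathrm{BF}_n\Rightarrow\frac{\int_0^1\pi(\vartheta_*,0,p)\,p^{-1/2}\,dp}{\pi^0(\vartheta_*)\,I_0^{1/4}}\int_0^\infty e^{s^2G(0)-s^4/2}\,ds.$$
*W.p. 1, $\log\mathrm{BF}_n=-\frac14\log n+O(\log\log n)$, so the evidence is strongly consistent.*

*(iii) The posterior of $p$ under $\mathcal{SVJ}$ converges in total variation, in probability, to the law with density proportional to $\pi(\vartheta_*,0,p)\,p^{-1/2}$.*

*Proof.* We first identify the scores. As in (9), write $L_j(\theta)-L_j(\theta_*)=F(\theta)^\top V_j(\theta)$ with $V_j$ smooth. On $\Theta_*$, the first two components of $V_j$ form the $\mathcal{SV}$ score. The third is $\partial_pL_j/\tau$ when $p=0$, and $\partial_\tau L_j/p$ when $\tau=0$. The latter does not depend on $p$, because at $\tau=0$ the density $g_\theta$ is free of $p$ and $\partial_\tau g_\theta$ is proportional to $p$. By continuity, $V_j$ on $\Theta_*$ is a function of $\tau$ alone.

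Up to scaling, its components arise from the two coordinate segments issuing from $\vartheta_*$ and from the chart $(\tau,p)\mapsto(\vartheta_*,\tau,p)$. So Proposition 4 applies to their limit $\mathbf S(\tau)$. Let $\mathbf M_n(\tau)$ be its partial sums and $\mathbf J(\tau)$ its covariance matrix.

In any chart, $F\circ\chi=u^k\tilde F$ with $\tilde F$ smooth, and $S(u)=\tilde F(u)^\top\mathbf S(\tau(u))$ on $\mathsf N$. For $(h,r)\ne0$ with $r\ge0$, consider the short curve $t\mapsto(\vartheta_*+th,\tau,tr/\tau)$ if $\tau>0$, or $t\mapsto(\vartheta_*+th,tr,1)$ if $\tau=0$. It is a chart whose score is proportional to $(h,r)^\top\mathbf S(\tau)$. By Theorem 1, $\mathbf J(\tau)$ is positive definite for every $\tau$.

On $U_n$, replacing $\bar u$ by $u$ in $\tilde F$ and $\tau$ changes the exponent of (3) by $o(1)$. Outside $U_n$, both exponentials are $O(n^{-A})$. So w.p. 1, uniformly in $\theta$,
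$$Z_n(\theta)=(1+o(1))\exp\big\{F^\top\mathbf M_n(\tau)-\tfrac12nF^\top\mathbf J(\tau)F\big\}+O(n^{-A}).\tag{10}$$

Partition $\mathbf M_n/\sqrt n=(\zeta_0,\zeta_1(\tau))$, with $\zeta_0$ the $\mathcal{SV}$ part, and partition $\mathbf J$ accordingly. Put
$$I(\tau)=J_{11}-J_{10}J_{00}^{-1}J_{01}>0,\qquad G_n(\tau)=\frac{\zeta_1-J_{10}J_{00}^{-1}\zeta_0}{\sqrt{I(\tau)}},\qquad I_0=I(0).$$
Then $G_n\Rightarrow G$ in $C[0,\bar\tau]$, jointly with $\zeta_0$. With $h=\sqrt n(\vartheta-\vartheta_*)$, $r=\sqrt n\,p\tau$ and $\hat h=J_{00}^{-1}(\zeta_0-rJ_{01})$, the exponent in (10) is
$$\tfrac12\zeta_0^\top J_{00}^{-1}\zeta_0-\tfrac12(h-\hat h)^\top J_{00}(h-\hat h)+r\sqrt{I(\tau)}\,G_n(\tau)-\tfrac12r^2I(\tau).$$
The model $\mathcal{SV}$ is the case $r=0$. For each $\tau>0$, the range $[0,\sqrt n\,\tau]$ of $r$ increases to $[0,\infty)$. Maximising gives the limit in (i). AIC is not weakly consistent because $\mathbb P[G(0)>2]>0$, and BIC is covered by Theorem 4.

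For the evidence, change variables to $(h,z,p)$ with $z=n^{1/4}\sigma_J$. Then $r=pz^2$ and $\tau=z^2/\sqrt n$. The Jacobian is $n^{-5/4}$, against $n^{-1}$ for $\mathcal{SV}$. By Skorokhod's representation we may assume that $(\zeta_0,\zeta_1)$ converges uniformly. The exponential is then dominated by $C\exp(-c|h|^2-cp^2z^4)$, which is integrable because $\int_0^1p^{-1/2}dp<\infty$. So the integrand converges in $L^1$.

Integrate over $h$ and divide by the $\mathcal{SV}$ evidence. The limit, as a function of $(z,p)$, is
$$\frac{\pi(\vartheta_*,0,p)}{\pi^0(\vartheta_*)}\exp\Big\{pz^2\sqrt{I_0}\,G(0)-\tfrac12p^2z^4I_0\Big\}.$$
Substituting $s=p^{1/2}I_0^{1/4}z$ gives (iii) and the limit in (ii).

Finally, in the variable $\tau$ the prior has a factor $\tau^{-1/2}$, so Assumption 4 holds. Since $\Pi(|F|\le t)\asymp t^{5/2}$, we have $\lambda=5/4$ for $\mathcal{SVJ}$, while $\lambda=1$ for $\mathcal{SV}$. Theorem 2 gives the almost sure statement. ∎

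## 7 Conclusions and Remarks

Under Assumptions 1–4, the penalty implicit in the evidence of an HMM is found from the finite-dimensional volume (7). Calculations made for independent blocks of sufficient length therefore apply to one long trajectory. Apart from Proposition 3(ii) and Section 6, the hidden Markov structure enters only through Lemma 1 and Proposition 1(i).

The application shows that the correction can be large. BIC charges the two jump parameters $\log n$, while the evidence charges them $\frac14\log n$. Under a flat prior, and with no jumps in the data, the posterior mean of the jump probability tends to $1/3$. A sizeable estimated jump probability is therefore not, by itself, a sign that jumps are present.

Several restrictions remain. We require more smoothness and more moments than the regular theory of Yonekura et al. (2021). We treat the exact stationary likelihood of correctly specified models, and do not study Monte Carlo approximations to it. Some uniformity over the parameter set is necessary: the likelihood ratio for one state against two diverges when transition probabilities may approach zero (Gassiat and Keribin, 2000). Section 6 does not cover negative persistence or unbounded jump variance.

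## References

Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.*, 23, 145–150.

Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2025). Determine the number of states in hidden Markov models via marginal likelihood. *J. Mach. Learn. Res.*, 26.

Cuny, C. (2015). A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli*, 21, 374–400.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.*, 27, 1178–1209.

Douc, R., Fort, G., Moulines, E. and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.*, 119, 1235–1256.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. R. Stat. Soc. B*, 79, 323–380.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, 4, 118–138.

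Fuh, C.-D. and Pang, T. (2026). Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.

Gassiat, E. and Keribin, C. (2000). The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.*, 4, 25–52.

Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, 20, 2039–2075.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, 59, 1115–1128.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and its Application*. Academic Press.

Kasahara, H. and Shimotsu, K. (2018). Testing the number of regimes in Markov regime switching models. arXiv:1801.06862.

Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields*, 141, 411–444.

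Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.*, 31, 807–832.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.*, 10, 496–499.

Pitt, M. K., Malik, S. and Doucet, A. (2014). Simulated likelihood inference for stochastic volatility models using continuous particle filtering. *Ann. Inst. Statist. Math.*, 66, 527–552.

Stout, W. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.*, 41, 2158–2160.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yamazaki, K. and Watanabe, S. (2005). Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing*, 69, 62–84.

Yonekura, S., Beskos, A. and Singh, S. S. (2021). Asymptotic analysis of model selection criteria for general hidden Markov models. *Stochastic Process. Appl.*, 132, 164–191. arXiv:1811.11834.
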